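\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\indicator}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\prob}{\textsf{\upshape P}}
\newcommand{\qprob}{\textsf{\upshape Q}}
\newcommand{\expec}{\textsf{\upshape E}}
\newcommand{\EQ}{\expec_{\qprob}}
\newcommand{\dfn}{\, := \,}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\med}{\mathsf{med}}

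\begin{document}

\title{\bf Undominated portfolios in fund models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which portfolios cannot be improved upon in a fund model with constant but unknown growth-optimal exposures and general non-degenerate stochastic covariance. Wealth processes are compared through the num\'eraire property, required for all values of the exposures at once. If the exposures can be recovered from the infinite record, a wealth process is undominated in the long run exactly when it is Bayesian for a possibly improper prior whose associated Markov chain is recurrent. At finite horizons, undominated wealth processes are still Bayesian. We also give conditions that decide whether the unrestricted (least-squares) portfolio is dominated. They show that feedback from returns to covariance can lower Stein's threshold from three funds to two. In a regression of returns on a constant and one Ornstein--Uhlenbeck predictor with known risk-neutral dynamics, this portfolio is dominated at a given horizon if and only if shocks to returns and predictor are correlated. For independent Heston funds with a leverage effect, it is dominated if and only if there are at least two funds.
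\end{abstract}

\section*{Introduction}

\subsection*{Discussion and contributions}

In a fund model, the growth-optimal portfolio is a combination of $K$ given funds, and the vector $\theta$ of exposures to them has to be estimated. \citet{KKR2022} study this problem in continuous markets whose covariance may depend on the past in an essentially arbitrary way. From a flat prior and a window of past data they obtain the \emph{unrestricted portfolio} $C^{-1} R$, where $R$ holds the cumulative fund returns and $C$ their covariations. They compute the growth it loses, propose to shrink it, and leave the comparison of the two portfolios in multi-fund models for future work.

Behind that comparison lies a more basic question. Among all the ways of turning data into a portfolio, which ones cannot be improved for every $\theta$ simultaneously? When $\theta$ is known, the growth-optimal wealth $Y$ is singled out by the inequality $\expec_\theta [X / Y] \leq 1$, valid against every other wealth $X$. Accordingly, we say that $Y$ \emph{dominates} $X$ if this inequality holds for all $\theta$, strictly for some. Domination implies higher expected logarithmic growth.

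The paper makes three contributions. The first is a complete description of the undominated portfolios. To a prior, attach the Markov chain that simulates a window of data under the current value of $\theta$ and draws its next value from the posterior. Suppose that $\theta$ can be recovered from the infinite record. Theorem~\ref{thm:main} shows that a wealth process is then undominated in the long run if and only if it is Bayesian for a prior whose chain is recurrent. The result needs no Markovian structure, stationarity or completeness of the market, and no regularity of the prior. If the chain is transient, the Bayesian investor's long-run performance can be matched with strictly less capital.

The second contribution concerns the number of funds from which the unrestricted portfolio can be improved. Suppose that the expected maximal growth over the data window is at most of order $|\theta|^\gamma$ along some open cone. Theorem~\ref{thm:funds} shows that the flat prior is transient when $K > \gamma$. If the covariance also obeys a law of large numbers for large exposures in that cone, the unrestricted portfolio is dominated at \emph{every finite horizon}. A matching bound on the inverse covariance rules out domination when $K \leq \gamma$.

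The third contribution is to settle the question in two standard models. Deterministic covariance has $\gamma = 2$, which gives Stein's threshold of three funds. In a predictive regression with correlated shocks, and in Heston's model with a leverage effect, we find $\gamma = 1$, so that two funds are enough (Propositions~\ref{prop:predictive} and~\ref{prop:heston}).

Some limits should be noted. Exposures are constant throughout. At a fixed finite horizon we prove that recurrence is sufficient for being undominated, but not that it is necessary for general priors. The finite-horizon improvements come from a separation argument, so they are not explicit and may depend on the law of the market.

\subsection*{Related literature}

\citet{Stein1956} showed that the usual estimator of a Gaussian mean is inadmissible from dimension three onwards; see \citet{Jorion1986} and \citet{KZ2007} for portfolio applications, and \citet{Pchelintsev2011} for conditionally Gaussian noise. \citet{Brown1971} characterised the admissible estimators of a Gaussian mean that have bounded risk through recurrence of a diffusion, and \citet{Johnstone1984} treated Poisson means. The chain used here is due to \citet{Eaton1992}, who proved in general models that its recurrence is \emph{sufficient} for admissibility under quadratically regular losses; see also \citet{Eaton2004}.

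Loss of growth is a Kullback--Leibler prediction loss. For independent Gaussian observations, \citet{Komaki2001} and \citet{GLX2006} improve on the flat prior with superharmonic priors. Closest to Theorem~\ref{thm:main} is the work of \citet{BGX2008}, who show in that setting that generalised Bayes rules form a complete class, and give sufficient conditions for admissibility. \citet{Komaki2006} obtains asymptotic improvements in regular models from Green functions of the Fisher metric. \citet{TM2026} link admissibility to recurrence in infinitely divisible location models. \citet{LK2026} build dominating priors from Markov potentials in Gamma models, by an argument that also covers other families. These papers rely on independent sampling, whereas here the information in both the past and the future is driven by the returns themselves.

The comparison of wealth processes by expected ratios comes from \citet{BC1980}, \citet{KK2007} and \citet{Kardaras2010}, and Bayesian wealth is a mixture of the kind introduced by \citet{Cover1991}. Several devices in the proofs are classical. Approximation by finite priors follows \citet{Stein1955} and \citet{Farrell1968}. The passage to a limiting prior follows \citet{Brown1971}, the use of a Dirichlet form follows \citet{Eaton1992}, and betting on a null event goes back to \citet{Ville1939}. Averaging over rays is a form of the flow criterion of \citet{Lyons1983}. Predictable weights that remove the effect of an adaptive design appear in \citet{DMST2018}.

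\subsection*{Structure of the paper}

Section~\ref{S:Market} sets out the model. Section~\ref{S:Undominated} characterises undominated portfolios. Section~\ref{S:Funds} treats the unrestricted portfolio and the two examples, and Section~\ref{S:Conclusion} closes with open questions. Three lemmas are proved in the appendix.

\section{Market and domination} \label{S:Market}

\subsection{Framework}

Observation starts at time $-\delta < 0$ and trading at time $0$. The investor's information is a right-continuous filtration $(\cF_t; \, t \geq -\delta)$, which generates $\cF_\infty$. Under a probability $\qprob$, the cumulative excess returns $R$ of $K$ funds form a continuous $\Real^K$-valued local martingale with $R_{-\delta} = 0$ and covariation process $C$. We make two standing assumptions. First, $C_t - C_s$ is positive definite whenever $s < t$. Second, for each $\theta \in \Real^K$ the process\footnote{Transposes are marked with ``$*$'', $\id$ is the identity matrix, and $\norm{\cdot}$ is the operator norm.}
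\[
L(\theta) \dfn \exp \left( \theta^* R - \tfrac{1}{2} \theta^* C \theta \right)
\]
is the density process, with respect to $\qprob$, of a probability $\prob_\theta$ on $\cF_\infty$.\footnote{These probabilities are equivalent on each $\cF_t$ but typically singular on $\cF_\infty$. As usual in this situation, the filtration is augmented only by subsets of countable unions of null sets that belong to some $\cF_t$.} In particular, $\prob_0 = \qprob$.

Under $\prob_\theta$, the process $M^\theta \dfn R - C \theta$ is a local martingale. Hence $\theta$ is the growth-optimal portfolio, and $\theta^* C_0 \theta / 2$ is the maximal growth over the data window. This is the setting of \citet[\S 3.4]{KKR2022}, with no prior imposed on $\theta$.

We call the exposures \textbf{identifiable} if there is an $\cF_\infty$-measurable $\vartheta$ with $\prob_\theta [\vartheta = \theta] = 1$ for all $\theta$. This holds whenever a strongly consistent estimator exists, for instance when $C$ is diagonal and its diagonal entries diverge under every $\prob_\theta$. Identifiability is assumed only where stated.

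\subsection{Domination}

A \textbf{wealth process} is a stochastic exponential $X_\pi = \cE ( \int_0^\cdot \pi^* \d R )$ on $[0, \infty)$, for a predictable $R$-integrable portfolio $\pi$. Convex combinations of wealth processes with $\cF_0$-measurable weights are again wealth processes. We say that $Y$ \textbf{dominates} $X$ \textbf{at horizon} $T \in (0, \infty]$ if
\begin{equation} \label{eq:domination}
\expec_\theta \Big[ \limsup_{t \uparrow T} \frac{X_t}{Y_t} \Big] \leq 1 \qquad \text{for all } \theta \in \Real^K,
\end{equation}
with strict inequality for some $\theta$. The case $T = \infty$ is domination \emph{in the long run}. An investor holding $Y$ may switch to the portfolio of $X$ at time $T$. Thus a wealth process that is dominated at one horizon is dominated at all later ones.

\begin{remark} \label{rem:log}
If $Y$ dominates $X$ at $T < \infty$, then $\expec_\theta [\log (Y_T / X_T)] > 0$ for \emph{every} $\theta$. Indeed, $\log y > 1 - 1/y$ for $y \neq 1$, and $\{ X_T \neq Y_T \}$ has positive probability under one, hence every, $\prob_\theta$.
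\end{remark}

\subsection{Bayesian portfolios}

For a nonzero Borel measure $\mu$ on $\Real^K$, set $m^\mu \dfn \int L(\theta) \mu(\d \theta)$. We call $\mu$ a \textbf{prior} if $m^\mu_0 < \infty$ almost surely. Priors are finite on bounded sets, but they may be improper or singular. The posterior at time $t \geq 0$ and the \textbf{Bayesian wealth} are
\[
\mu_t (\d \theta) \dfn \frac{L_t(\theta)}{m^\mu_t} \mu (\d \theta), \qquad X^\mu_t \dfn \frac{m^\mu_t}{m^\mu_0}.
\]
By Tonelli's theorem, $X^\mu$ is a $\qprob$-martingale. For $t > 0$, the point $(R_t, C_t)$ is interior to the set on which $(r, c) \mapsto \int \exp (\theta^* r - \theta^* c \theta / 2) \mu (\d \theta)$ is finite, because $C_t - C_0$ is positive definite. It\^o's formula on $(0, \infty)$ and backward martingale convergence at $0$ show that $X^\mu$ is a wealth process, whose portfolio is the posterior mean.

On $\Real^K \times \Omega$, define the probability
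\[
\prob^\mu (\d \theta, \d \omega) \dfn \frac{1}{m^\mu_0 (\omega)} \mu (\d \theta) \prob_\theta (\d \omega).
\]
Its restriction to $\cF_t$ has density $X^\mu_t$ with respect to $\qprob$, and the conditional law of $\theta$ given $\cF_t$ is $\mu_t$. For every wealth process $Y$, the ratio $Y / X^\mu$ is a positive $\prob^\mu$-supermartingale. Consequently,
\begin{equation} \label{eq:budget}
H \dfn \lim_{t \uparrow T} \frac{Y_t}{X^\mu_t} \quad \text{exists $\prob^\mu$-a.s.,} \qquad \expec^\mu [H \,|\, \cF_0] \leq 1,
\end{equation}
and $H = 1$ forces $Y = X^\mu$ on $[0, T)$.

\section{Undominated portfolios} \label{S:Undominated}

\subsection{Recurrent priors and the characterisation}

For a prior $\mu$, write $\mu_t (f) \dfn \int f \, \d \mu_t$, and consider the Markov kernel of \citet{Eaton1992},
\[
\Pi f (\theta) \dfn \expec_\theta [\mu_0 (f)], \qquad \theta \in \Real^K.
\]
It leaves $\mu$ invariant, and each of its transition laws is equivalent to $\mu$. We call $\mu$ \textbf{recurrent} if, from every starting point, the chain almost surely visits each given set of positive $\mu$-measure. Otherwise, $\mu$ is \textbf{transient}.

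\begin{thm} \label{thm:main}
The following hold in the market of Section~\ref{S:Market}.
\begin{enumerate}
\item If a wealth process $X$ is undominated at horizon $T \in (0, \infty]$, then $X = X^\mu$ on $[0, T)$ for some prior $\mu$.
\item If $\mu$ is recurrent, then $X^\mu$ is undominated at every horizon.
\item If $\mu$ is transient and the exposures are identifiable, then $X^\mu$ is dominated in the long run. In fact, there are a wealth process $Y$ and an $\cF_0$-measurable $\varepsilon \in (0,1)$ such that
\begin{equation} \label{eq:free}
\expec_\theta \Big[ \limsup_{t \to \infty} \frac{X^\mu_t}{(1 - \varepsilon) Y_t} \Big] \leq 1 \qquad \text{for all } \theta \in \Real^K.
\end{equation}
\end{enumerate}
In particular, with identifiable exposures, the wealth processes that are undominated in the long run are exactly the Bayesian wealth processes of recurrent priors.
\end{thm}

The chain enters for the following reason. Replacing $\mu$ by $g \mu$ multiplies wealth by $\mu_t (g) / \mu_0 (g)$, which approaches $g (\theta) / \mu_0 (g)$ as $\theta$ is learned. The reciprocal of this limit has mean $\Pi g (\theta) / g (\theta)$. Thus a change of prior helps for all $\theta$ when $g$ is superharmonic, and non-constant positive superharmonic functions exist only for transient chains. The theorem says that when no such function exists, no other trading rule can help either.

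\begin{remark}
The fraction $\varepsilon$ in \eqref{eq:free} is spare capital. It may be kept in the risk-free asset, where it provides a floor for wealth. It may also be invested according to a model with fewer funds. The investor then holds a fixed share of that model's wealth process, while \eqref{eq:free} remains in force however badly the smaller model is misspecified.
\end{remark}

\begin{exa}
For $K = 1$, the shrinkage portfolio of \citet[\S 4.2]{KKR2022} is $p (R, C)$. Here $p (r, c) = a r / c$, and $a \in [0,1)$ solves $2 a = (r^2 / c) (1 - a)^3$. This portfolio, which is designed to reduce risk, is dominated at every horizon in every one-fund market.

Suppose otherwise. By statement (1), on some interval $(0, T)$ the path of $(R, C)$ lies in the zero set of $p - \bar p$, where $\bar p (r, c)$ is the posterior mean of some prior $\mu$. Taking quadratic variations repeatedly shows that all $r$-derivatives of $p - \bar p$ vanish along the path. Both functions are real-analytic in $r$, so $p (\cdot, C_t) = \bar p (\cdot, C_t)$. Now $\partial_r \bar p$ is a posterior variance and $\partial_r p (0, c) = 0$. Hence $\mu$ is a point mass and $p (\cdot, C_t)$ is constant, which is false.
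\end{exa}

The three statements of the theorem are proved in the next three subsections.

\subsection{Undominated portfolios are Bayesian} \label{SS:Bayes}

We begin with an exact criterion at finite horizons.

\begin{proposition} \label{prop:approx}
A wealth process $X$ is undominated at horizon $T < \infty$ if and only if there are finite priors $\mu^n$ with $\mu^n (\{0\}) \geq 1$ and
\begin{equation} \label{eq:approx}
\lim_{n \to \infty} \EQ \Big[ m^{\mu^n}_0 \Big( \sqrt{X^{\mu^n}_T} - \sqrt{X_T} \Big)^2 \Big] = 0.
\end{equation}
In this case, $X^{\mu^n}_T \to X_T$ in $L^1 (\qprob)$, and $X$ is a $\qprob$-martingale on $[0,T]$.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{eq:approx}, since $m^{\mu^n}_0 \geq L_0 (0) = 1$.

Assume that $X$ is undominated. Let $\cC$ be the set of nonnegative $\cF_T$-measurable variables that are bounded above by the time-$T$ value of a nonnegative stochastic integral of $R$ started from $1$ at time $0$. This set is convex, bounded in $L^1 (\qprob)$, and closed in probability \citep[Proposition~3.1]{KS1999}. Every sequence in it therefore has forward convex combinations that converge almost surely to an element of $\cC$ \citep[Lemma~A1.1]{DS1994}. For $\xi \in \cC$, put
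\[
\ell (\theta, \xi) \dfn \expec_\theta \left[ \frac{2 X_T}{X_T + \xi} \right].
\]
This function is convex in $\xi$ and continuous under almost sure convergence. It is continuous in $\theta$ by Scheff\'e's lemma.

Fix $\eta > 0$ and a dense sequence $(\theta_i)$ in $\Real^K$. We claim that, for some $j$, no $\xi \in \cC$ satisfies
\[
\ell (0, \xi) \leq 1 - \eta \qquad \text{and} \qquad \ell (\theta_i, \xi) \leq 1 + 1/j \quad \text{for } i \leq j.
\]
Otherwise, a limit of convex combinations gives $\xi \in \cC$ with $\ell (\cdot, \xi) \leq 1$ and $\ell (0, \xi) < 1$. The average of $X$ and a stochastic integral bounding $\xi$ would then dominate $X$.

For this $j$, minimise $\ell (0, \cdot)$ subject to the $j$ constraints. They hold strictly at $\xi = X_T$, so there are Lagrange multipliers $a_i \geq 0$ with
\[
\ell (0, \xi) + \sum_{i \leq j} a_i \big( \ell (\theta_i, \xi) - 1 - 1/j \big) \geq 1 - \eta, \qquad \xi \in \cC.
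\]
Let $\mu$ be the sum of a unit mass at $0$ and masses $a_i$ at $\theta_i$. Take $\xi = X^\mu_T$ and compare harmonic with geometric means:
\[
\eta \geq \int \big( 1 - \ell (\theta, X^\mu_T) \big) \mu (\d \theta)
= \EQ \Big[ m^\mu_0 \Big( X^\mu_T - \frac{2 X^\mu_T X_T}{X^\mu_T + X_T} \Big) \Big]
\geq \EQ \Big[ m^\mu_0 \Big( X^\mu_T - \sqrt{X^\mu_T X_T} \Big) \Big].
\]
Since $\EQ [X_T | \cF_0] \leq 1 = \EQ [X^\mu_T | \cF_0]$, the expectation in \eqref{eq:approx} is at most $2 \eta$ for this prior. As $\eta$ was arbitrary, the required sequence exists.

Conversely, assume \eqref{eq:approx}, and let $Y$ satisfy \eqref{eq:domination}. Then $\EQ [m^{\mu^n}_0 X^{\mu^n}_T X_T / Y_T]$ and $\EQ [m^{\mu^n}_0 Y_T]$ are at most $\mu^n (\Real^K)$, while $\EQ [m^{\mu^n}_0 X^{\mu^n}_T]$ and $\EQ [m^{\mu^n}_0 X_T]$ equal it. Expanding both squares gives
\[
\EQ \Big[ m^{\mu^n}_0 \Big( \sqrt{X^{\mu^n}_T X_T / Y_T} - \sqrt{Y_T} \Big)^2 \Big] \leq \EQ \Big[ m^{\mu^n}_0 \Big( \sqrt{X^{\mu^n}_T} - \sqrt{X_T} \Big)^2 \Big].
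\]
Fatou's lemma yields $Y_T = X_T$, so $Y$ does not dominate $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
If $T < \infty$, take the priors of Proposition~\ref{prop:approx}. If $T = \infty$, then $X$ is undominated at each horizon $n$, and the proposition gives finite priors with $\mu^n (\{0\}) \geq 1$ and $\EQ [|X^{\mu^n}_n - X_n|] \leq 1/n$. In both cases $X$ is a $\qprob$-martingale before $T$, so $X^{\mu^n}_t \to X_t$ in $L^1 (\qprob)$ for all $t < T$. Lemma~\ref{lem:limit} provides the prior $\mu$.
\end{proof}

\subsection{Recurrence rules out domination}

For $f \in L^2 (\mu)$, the tower property gives $\int f \, \Pi f \, \d \mu = \expec^\mu [m^\mu_0 \, \mu_0 (f)^2]$. The Dirichlet form of the chain is therefore
\[
\cD (f) \dfn \int f (f - \Pi f) \, \d \mu = \int \expec_\theta \big[ (f (\theta) - \mu_0 (f))^2 \big] \mu (\d \theta).
\]
If $\mu$ is recurrent, there are $\mu$-integrable functions with
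\begin{equation} \label{eq:cutoff}
0 \leq f_n \uparrow 1, \qquad \cD (f_n) \to 0.
\end{equation}
To see this, let $\tau \geq 0$ be the chain's first visit to a ball $B$ with $\mu (B) > 0$. Put $b_n = n / (n+1)$, and let $f_n (\theta)$ be the mean of $b_n^\tau$ for the chain started at $\theta$. Then $f_n \uparrow 1$, and $f_n \leq \sum_{j \geq 0} b_n^j \Pi^j \indicator{B}$ is integrable. Since $f_n = 1$ on $B$ and $f_n = b_n \Pi f_n$ off $B$, we have $\cD (f_n) \leq \int_B (1 - \Pi f_n) \, \d \mu \to 0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
It suffices to treat $T = \infty$. Let $Y$ satisfy \eqref{eq:domination} with $X = X^\mu$, and let $H$ be as in \eqref{eq:budget}. Then $\expec_\theta [1 / H] \leq 1$ for $\mu$-a.e.~$\theta$. Using this and \eqref{eq:budget}, we obtain
\[
\expec^\mu \Big[ m^\mu_0 \Big( \frac{f_n (\theta)}{\sqrt{H}} - \mu_0 (f_n) \sqrt{H} \Big)^2 \Big]
\leq \int f_n^2 \, \d \mu - 2 \int f_n \Pi f_n \, \d \mu + \int f_n \Pi f_n \, \d \mu = \cD (f_n).
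\]
By \eqref{eq:cutoff} and Fatou's lemma, $H = 1$. Hence $Y = X^\mu$, and \eqref{eq:domination} is never strict.
\end{proof}

\subsection{Transience releases capital}

The heuristic argument after Theorem~\ref{thm:main} needs the posterior to concentrate at the true $\theta$. This can fail on a $\mu$-null set, which for a singular prior may be most of $\Real^K$. We use part of the released capital to bet on such a failure.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Choose $B$ with $\mu (B) > 0$ such that the probability $f (\theta)$ of ever visiting $B$ is not identically $1$. We have $f = 1$ on $B$ and $f = \Pi f$ off $B$. Thus $\Pi f < 1$ somewhere, and hence everywhere, because all transition laws are equivalent. Set
\[
g \dfn 1 + \Pi f, \qquad w \dfn \frac{\mu_0 (g)}{\mu_0 (1 + f)}, \qquad \varepsilon \dfn \frac{1 - w}{2}.
\]
As $g \leq 1 + f$, strictly on $B$, we have $0 < w < 1$. Moreover,
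\begin{equation} \label{eq:tilt}
\frac{w X^{g \mu}_t}{X^\mu_t} = \frac{\mu_t (g)}{\mu_0 (1 + f)}.
\end{equation}

Under $\prob^\mu$ we have $\theta = \vartheta$ almost surely. By martingale convergence, the event $N \in \cF_\infty$ on which $\mu_t (g)$ does not tend to $g (\vartheta)$ is $\prob^\mu$-null. Since the algebra $\bigcup_t \cF_t$ generates $\cF_\infty$, it contains events $(A_i)$ with $\sum_i \prob^\mu [A_i] < \infty$ that cover each point of $N$ infinitely often. The $\prob^\mu$-martingale
\[
V_t \dfn 1 + \sum_i \prob^\mu [A_i \,|\, \cF_t],
\]
taken right-continuous, is bounded below by the sum of those $\indicator{A_i}$ for which $A_i \in \cF_t$. This bound concerns finite times, so it holds under every $\prob_\theta$. Hence $V_t \to \infty$ on $N$, $\prob_\theta$-almost surely, for every $\theta$.

The positive $\qprob$-martingale $X^\mu V / V_0$ need not be a wealth process. Since $R$ is continuous, its stochastic logarithm is the sum of a stochastic integral of $R$ and a local martingale orthogonal to $R$ \citep{AS1993}. Thus
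\[
X^\mu V / V_0 = X_\pi D,
\]
where $X_\pi$ is a wealth process and $D$ is a positive $\qprob$-local martingale with $[D, R] = 0$. By Girsanov's theorem, $D$ is a local martingale under every $\prob_\theta$, so its paths are bounded $\prob_\theta$-almost surely. Therefore $X_\pi / X^\mu \to \infty$ on $N$ under every $\prob_\theta$.

As $w + \varepsilon = 1 - \varepsilon$, the relation $(1 - \varepsilon) Y = w X^{g \mu} + \varepsilon X_\pi$ defines a wealth process $Y$. Use \eqref{eq:tilt} off $N$ and the preceding paragraph on $N$. For every $\theta$, this gives
\[
\limsup_{t \to \infty} \frac{X^\mu_t}{(1 - \varepsilon) Y_t} \leq \frac{\mu_0 (1 + f)}{g (\theta)}, \qquad \prob_\theta \text{-a.s.}
\]
The right-hand side has $\prob_\theta$-mean $1$, which proves \eqref{eq:free}. It follows that $(1 - \varepsilon) Y + \varepsilon X^\mu$ dominates $X^\mu$.
\end{proof}

\section{The unrestricted portfolio and the number of funds} \label{S:Funds}

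\subsection{The growth exponent}

Lebesgue measure $\lambda$ is a prior, and its posterior is Gaussian with mean $C^{-1} R$ and covariance $C^{-1}$. Thus $X^\lambda$ is the wealth of the unrestricted portfolio. Whether it is dominated depends on how the covariance responds to large exposures.

Let $\Gamma \subseteq \Real^K$ be a nonempty open cone. We say that the covariance \textbf{stabilises} on $\Gamma$ if there are constants $a, c > 0$, and positive definite matrices with $c I_\theta \leq J_\theta \leq I_\theta / c$ for large $\theta \in \Gamma$, such that the following hold as $|\theta| \to \infty$ in $\Gamma$:
\begin{align}
& I_\theta^{-1/2} C_0 I_\theta^{-1/2} \to \id \quad \text{in $\prob_\theta$-probability;} \label{eq:past} \\
& \expec_\theta \Big[ \big\Vert J_\theta^{-1/2} (C_t - C_s) J_\theta^{-1/2} - (t - s) \id \big\Vert^p \Big] = O (|\theta|^{-a p}), \label{eq:future}
\end{align}
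the latter for each fixed $0 \leq s < t$ and $p \geq 1$. This is typical of markets in which large exposures make the state of the covariance revert quickly.

\begin{thm} \label{thm:funds}
The following hold in the market of Section~\ref{S:Market}.
\begin{enumerate}
\item Suppose that $\expec_\theta [\theta^* C_0^{-1} \theta] = O (|\theta|^{4 - K})$ as $|\theta| \to \infty$ in $\Real^K$. Then $X^\lambda$ is undominated at every horizon. Moreover, if $T < \infty$ and a wealth process $Y$ has $\expec_\theta [\log (Y_T / X^\lambda_T)] \geq 0$ for all $\theta$, then $Y = X^\lambda$ on $[0, T]$.
\item Suppose that, for some nonempty open cone $\Gamma$ and some $\gamma \in (0, K)$,
\begin{equation} \label{eq:exponent}
\expec_\theta [\theta^* C_0 \theta] = O (|\theta|^\gamma) \qquad \text{as } |\theta| \to \infty \text{ in } \Gamma.
\end{equation}
Then $\lambda$ is transient.
\item If \eqref{eq:exponent} holds with $\gamma \in (0, K)$ and the covariance stabilises on $\Gamma$, then $X^\lambda$ is dominated at every finite horizon.
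\end{enumerate}
\end{thm}

Suppose that the means of $C_0$ and $C_0^{-1}$ are of orders $|\theta|^{\gamma - 2}$ and $|\theta|^{2 - \gamma}$, respectively, for some $\gamma > 0$. Then statement (1) applies for $K \leq \gamma$ and statement (2) for $K > \gamma$, so the two conditions are complementary. Statement (3) imposes nothing outside $\Gamma$, where the covariance may grow exponentially in $\theta$. By Remark~\ref{rem:log}, it nevertheless yields strictly higher expected growth for every $\theta \in \Real^K$.

\subsection{Proof of Theorem~\ref{thm:funds}} \label{SS:proof}

\begin{proof}[Proof of statement (1)]
Let $T \in (0, \infty]$, and let $H$ be as in \eqref{eq:budget} with $\mu = \lambda$. Either domination or the assumption on expected logarithms gives $\expec_\theta [\log H] \geq 0$ for almost every $\theta$. We must show that $H = 1$. Put
\[
\Psi \dfn \log \frac{1 + H}{2} = \frac{1}{2} \log H + \log \cosh \Big( \frac{1}{2} \log H \Big).
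\]
Then $\Psi \geq - \log 2$ and $\expec^\lambda [e^\Psi | \cF_0] \leq 1$. Let $f$ be Lipschitz with compact support. The entropy inequality, followed by the Gaussian logarithmic Sobolev inequality \citep{Gross1975}, gives
\[
\expec^\lambda [f (\theta)^2 \Psi \,|\, \cF_0] \leq \lambda_0 \Big( f^2 \log \frac{f^2}{\lambda_0 (f^2)} \Big) \leq 2 \lambda_0 \big( (\nabla f)^* C_0^{-1} \nabla f \big).
\]
Multiplying by $m^\lambda_0$ and integrating, we find
\[
\int f^2 \, \expec_\theta \Big[ \log \cosh \Big( \frac{1}{2} \log H \Big) \Big] \d \theta \leq 2 \int \expec_\theta \big[ (\nabla f)^* C_0^{-1} \nabla f \big] \d \theta.
\]
Take $f (\theta) = (1 - n^{-1} \log^+ (|\theta| / r))^+$ for a large fixed $r$. The right-hand side is at most a constant times $n^{-2} \int_{r < |\theta| < r e^n} |\theta|^{-K} \d \theta = O (1/n)$. Since $f \uparrow 1$ as $n \to \infty$, we conclude that $H = 1$.
\end{proof}

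For the other two statements, write points of $\Gamma$ as $\theta = s^{2 / \gamma} v$, with $s > 0$ and $|v| = 1$. Let $\nu (\d \theta) \dfn \d s \, \d v$ on $\Gamma$, where $\d v$ is surface measure (counting measure if $K = 1$). We have $\d \theta = (2 / \gamma) s^{2K / \gamma - 1} \nu (\d \theta)$. As $K > \gamma$, the Cauchy--Schwarz inequality gives a constant $c_0$ such that
\begin{equation} \label{eq:CS}
\int_{\{s > 1\}} \sqrt{e} \, \d \nu \leq c_0 \Big( \int e \, \d \theta \Big)^{1/2} \qquad \text{for all Borel } e \geq 0.
\end{equation}
Lemma~\ref{lem:ray} provides $h > 0$ with the following property, for all large $s_0$. Let $\xi \in [0,1]$ be $\cF_0$-measurable with $\int \expec_\theta [\xi] \d \theta < \infty$, and let $\med (\theta)$ be its lower median under $\prob_\theta$. Let $x$ be a Borel function. Suppose that, for each $\theta \in \Gamma$ with $s > s_0$, some closed interval of length $x (\theta)$ contains $\xi$ with $\prob_\theta$-probability at least $4/5$. Then
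\begin{equation} \label{eq:ray}
\int_{\{s_0 < s < s_0 + h\}} \med \, \d \nu \leq 2 \int_{\{s > s_0\}} x \, \d \nu.
\end{equation}
The $\nu$-measure $\nu_0 > 0$ of the shell on the left does not depend on $s_0$.

\begin{proof}[Proof of statement (2)]
Suppose that $\lambda$ is recurrent, and take $f_n$ from \eqref{eq:cutoff}. Let $\xi = \lambda_0 (f_n)$ and $e (\theta) = \expec_\theta [(\xi - f_n (\theta))^2]$. Then $\int \expec_\theta [\xi] \d \theta = \int f_n \d \theta < \infty$ and $\int e \, \d \theta = \cD (f_n)$. By Chebyshev's inequality, \eqref{eq:ray} holds with $x = 2 \sqrt{5 e}$. As $n \to \infty$, its right-hand side vanishes by \eqref{eq:CS}. Its left-hand side tends to $\nu_0$, because $\xi \uparrow 1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of statement (3)]
Suppose that $X^\lambda$ is undominated at $T < \infty$, and take $\mu^n$ from Proposition~\ref{prop:approx}. For a constant $b > 0$ to be chosen, put $\mu = b \mu^n$ and
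\begin{equation} \label{eq:UDelta}
U \dfn \frac{m^\mu_0}{m^\lambda_0}, \qquad \Delta \dfn \EQ \big[ |X^\mu_T - X^\lambda_T| \,\big|\, \cF_0 \big].
\end{equation}
Let $e (\theta) \dfn \expec_\theta [U \Delta^2]$. By the Cauchy--Schwarz inequality and \eqref{eq:approx}, for fixed $b$,
\begin{equation} \label{eq:energy}
\int e \, \d \theta = \EQ [m^\mu_0 \Delta^2] \leq 4 b \, \EQ \Big[ m^{\mu^n}_0 \Big( \sqrt{X^{\mu^n}_T} - \sqrt{X^\lambda_T} \Big)^2 \Big] \to 0.
\end{equation}

Take $\xi = U \wedge 1$, so that $\int \expec_\theta [\xi] \d \theta \leq \mu (\Real^K) < \infty$. Apply Lemma~\ref{lem:local} with $N = \gamma$, noting that $|\theta|^{-\gamma} = s^{-2}$. It gives a constant $A$, independent of $\mu$, with the following property. For each $\theta \in \Gamma$ with $|\theta| \geq A$, there is a number $F \geq 0$ such that
\[
|F - U| \leq A U (\Delta + s^{-2})
\]
with $\prob_\theta$-probability at least $9/10$. On this event,
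\[
|F \wedge 1 - \xi| \leq A \xi (\Delta + s^{-2}) \leq A \big( \sqrt{U} \Delta + s^{-2} \big).
\]
By Markov's inequality, \eqref{eq:ray} holds with $x = 2 A (\sqrt{10 e} + s^{-2})$. Together with \eqref{eq:CS}, this yields
\begin{equation} \label{eq:contradiction}
\int_{\{s_0 < s < s_0 + h\}} \med \, \d \nu \leq c_1 \Big( \int e \, \d \theta \Big)^{1/2} + \frac{c_1}{s_0},
\end{equation}
where $c_1$ does not depend on $b$, $n$ or $s_0$.

First fix a large $s_0$ with $c_1 / s_0 \leq \nu_0 / 4$. Since $U \geq b / m^\lambda_0$, we have $\med (\theta) = 1$ whenever $\prob_\theta [m^\lambda_0 \leq b] > 1/2$. Next fix $b$ so large that this holds on a part of the shell of $\nu$-measure at least $\nu_0 / 2$. Finally, let $n \to \infty$. Then \eqref{eq:energy} and \eqref{eq:contradiction} give $\nu_0 / 2 \leq \nu_0 / 4$, a contradiction.
\end{proof}

\subsection{An example: predictive regression}

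We consider a continuous-time version of the regression in \citet{Stambaugh1999}. Under $\qprob$, let the cumulative return $W$ of one asset be a Brownian motion. Let a predictor follow
\[
\d Z = - \beta Z \, \d t + \d B, \qquad Z_{-\delta} = z,
\]
where $B$ is a Brownian motion with $\d [B, W] = - \rho \, \d t$. The constants $\beta$, $z$ and $\rho \in [-1,1]$ are known. The two funds are the asset itself and the asset timed by the predictor, so that $\d R = (1, Z)^* \d W$. Under $\prob_\theta$, the asset has drift $\theta_1 + \theta_2 Z$, and $C^{-1} R$ is the least-squares estimate of these coefficients. The standing assumptions hold on the canonical space, since $Z$ solves a linear equation for each $\theta$ and is constant on no interval.

\begin{proposition} \label{prop:predictive}
In this market, for each $T \in (0, \infty]$, the unrestricted portfolio is dominated at horizon $T$ if and only if $\rho \neq 0$.
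\end{proposition}

\begin{proof}
If $\rho = 0$, the law of $C_0$ does not depend on $\theta$. With $\bar Z$ the average of $Z$ over $[-\delta, 0]$, we have $\det C_0 = \delta \int_{-\delta}^0 (Z - \bar Z)^2 \d t$. This is the squared norm of a Gaussian element whose covariance has infinite rank, so all its negative moments are finite. Hence $\trace (C_0^{-1}) = \trace (C_0) / \det C_0$ is integrable, and Theorem~\ref{thm:funds}(1) applies with $K = 2$.

Let $\rho \neq 0$, and consider large $\theta$ in $\Gamma = \{ \rho \theta_2 > |\theta_1| \}$. Then $\kappa \dfn \beta + \rho \theta_2$ is comparable to $|\theta|$, and $\bar z \dfn - \rho \theta_1 / \kappa$ is bounded. The process $O \dfn Z - \bar z$ satisfies $\d O = - \kappa O \, \d t + \d B^\theta$ for a $\prob_\theta$-Brownian motion $B^\theta$. Every $L^p$-norm of $O_t$ is thus at most a constant times $e^{-\kappa (t + \delta)} + \kappa^{-1/2}$. It\^o's formula gives
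\[
\kappa \int_s^t O \, \d u = B^\theta_t - B^\theta_s + O_s - O_t, \qquad
\kappa \int_s^t O^2 \d u = \frac{t - s + O_s^2 - O_t^2}{2} + \int_s^t O \, \d B^\theta.
\]
Replace the regressors $(1, Z)$ by $(1, \sqrt{\kappa} O)$, which is a deterministic change of basis. By the Burkholder--Davis--Gundy inequality, in this basis $C_0$ and $C_t - C_s$, for $0 \leq s < t$, equal
\[
\mathrm{diag} \Big( \delta, \frac{\delta + (z - \bar z)^2}{2} \Big) \qquad \text{and} \qquad (t - s) \, \mathrm{diag} \Big( 1, \frac{1}{2} \Big),
\]
up to errors of order $\kappa^{-1/2}$ in every $L^p$. Hence the covariance stabilises on $\Gamma$ with $a = 1/2$. Finally,
\[
\theta^* C_0 \theta = \int_{-\delta}^0 \Big( \frac{\beta \theta_1}{\kappa} + \theta_2 O \Big)^2 \d t
\]
has mean of order $|\theta|$. Theorem~\ref{thm:funds}(3) applies with $\gamma = 1 < 2$.
\end{proof}

\subsection{An example: the leverage effect}

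Let $K$ funds be independent under $\qprob$, each following the model of \citet{Heston1993}:
\[
\d R^k = \sqrt{V^k} \, \d W^k, \qquad \d V^k = (\alpha - \beta V^k) \d t + \sigma \sqrt{V^k} \, \d B^k, \qquad V^k_{-\delta} = v.
\]
Here $\d [B^k, W^k] = - \rho \, \d t$, and the constants $\alpha, \beta, \sigma, v > 0$ and $\rho \in (0, 1]$ are known. Under $\prob_\theta$, the coefficient $\beta$ becomes $\kappa_k \dfn \beta + \sigma \rho \theta_k$. The variance equation has a unique non-exploding solution for every real $\kappa_k$, so the standing assumptions hold on the canonical space.

\begin{proposition} \label{prop:heston}
In this market, for each $T \in (0, \infty]$, the unrestricted portfolio is dominated at horizon $T$ if and only if $K \geq 2$.
\end{proposition}

\begin{proof}
Let $K \geq 2$ and $\Gamma = \{ \min_k \theta_k > |\theta| / (2 \sqrt{K}) \}$. For large $\theta \in \Gamma$, each $\kappa_k$ is comparable to $|\theta|$. The non-central chi-squared law of $V^k_t$ bounds its $L^p$-norms by a constant times $e^{-\kappa_k (t + \delta)} + 1 / \kappa_k$. Moreover,
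\[
\kappa_k \int_s^t V^k \d u = \alpha (t - s) + V^k_s - V^k_t + \sigma \int_s^t \sqrt{V^k} \, \d B^{k, \theta}
\]
for a $\prob_\theta$-Brownian motion $B^{k, \theta}$. The stochastic integral is of order $\kappa_k^{-1/2}$ in every $L^p$. Hence the covariance stabilises with $a = 1/2$ and
\[
I_\theta = (v + \alpha \delta) \, \mathrm{diag} (1 / \kappa_k), \qquad J_\theta = \alpha \, \mathrm{diag} (1 / \kappa_k).
\]
Also, \eqref{eq:exponent} holds with $\gamma = 1$. Theorem~\ref{thm:funds}(3) applies.

Now let $K = 1$ and $\kappa = \kappa_1$. For $y > 0$, the affine transform formula gives $\expec_\theta [e^{-y C_0}] \leq e^{-v \phi (\delta)}$, where
\[
\phi' = y - \kappa \phi - \sigma^2 \phi^2 / 2, \qquad \phi (0) = 0.
\]
The function $\phi$ is increasing, and $\phi' \geq y / 2$ while $\phi$ is below both $y / (4 + 4 |\kappa|)$ and $\sqrt{y / 2} / \sigma$. Thus $\phi (\delta)$ is at least the minimum of these two numbers and $y \delta / 2$. It follows that
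\[
\expec_\theta [1 / C_0] = \int_0^\infty \expec_\theta [e^{-y C_0}] \, \d y = O (1 + |\theta|),
\]
and Theorem~\ref{thm:funds}(1) applies.
\end{proof}

\section{Conclusion} \label{S:Conclusion}

In a fund model with constant, identifiable exposures, the portfolios that are undominated in the long run are the Bayesian portfolios of recurrent priors. Whether the flat prior is recurrent depends both on the number of funds and on how the covariance reacts to returns. In two standard models with such feedback, two funds suffice for the unrestricted portfolio to be dominated at every horizon.

Two questions remain open here. One is to describe the markets in which recurrence is necessary, for all priors, at a fixed finite horizon. The other is to find explicit dominating portfolios in the predictive regression and to measure their gain at realistic exposures.

\appendix

\section{Technical Results}

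\subsection{An auxiliary lemma for \S\ref{SS:Bayes}}

\begin{lemma} \label{lem:limit}
Let $T \in (0, \infty]$, let $X$ be a wealth process, and let $\mu^n$ be finite priors with $\mu^n (\{0\}) > 0$. If $X^{\mu^n}_t \to X_t$ in $L^1 (\qprob)$ for all $t < T$, then $X = X^\mu$ on $[0, T)$ for some prior $\mu$.
\end{lemma}

\begin{proof}
We first show that posterior mass does not escape to infinity. Fix $u \in (0, T)$. The events
\[
A_j = \{ |R_u - R_0| \leq j, \ C_u - C_0 \geq \id / j \}
\]
increase to a set of full measure. For $|\theta| \geq 4 j^2$, we have $L_u (\theta) / L_0 (\theta) \leq 1/2$ on $A_j$. Therefore $\EQ [\indicator{A_j^c} L_u (\theta) / L_0 (\theta) | \cF_0] \geq 1/2$. Integrating against the posterior gives
\[
\eta_j \dfn \sup_n \EQ \big[ \mu^n_0 (|\theta| \geq 4 j^2) \big] \leq 2 \sup_n \EQ \big[ X^{\mu^n}_u \indicator{A_j^c} \big].
\]
By uniform integrability, $\eta_j \to 0$. Choose continuous, compactly supported functions $0 \leq \chi_j \uparrow 1$ with $\chi_j = 1$ on $\{ |\theta| \leq 4 j^2 \}$. Then
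\begin{equation} \label{eq:tight}
\EQ \big[ 1 - m^{\chi_j \mu^n}_0 / m^{\mu^n}_0 \big] \leq \eta_j.
\end{equation}

Fix $i$ with $\eta_i \leq 1/8$, and rescale so that $\int \chi_i \, \d \mu^n = 1$. This does not change $X^{\mu^n}$. By \eqref{eq:tight}, the event $\{ m^{\mu^n}_0 \leq 2 m^{\chi_i \mu^n}_0 \}$ has probability at least $3/4$. It therefore meets $\{ |R_0| + \norm{C_0} \leq b \}$, for a constant $b$ independent of $n$. Evaluating at a point of the intersection shows that the masses $\mu^n (B)$ are bounded for each bounded set $B$. Pass to a subsequence that converges vaguely to a measure $\mu$. Then $\int \chi_i \, \d \mu = 1$, and $m^{\chi_j \mu^n}_t \to m^{\chi_j \mu}_t$ pointwise.

Let $l \geq j \geq i$. Inequality \eqref{eq:tight} remains true with $m^{\chi_l \mu^n}_0$ in the denominator. Letting $n \to \infty$ and then $l \to \infty$ gives $\qprob [m^\mu_0 = \infty] \leq \eta_j$. Hence $\mu$ is a prior.

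Finally, $X^{\mu^n}$ is a convex combination of $X^{\chi_j \mu^n}$ and another Bayesian wealth process. By \eqref{eq:tight}, the $\cF_0$-measurable weight of the latter has mean at most $\eta_j$. Thus $\EQ [|X^{\mu^n}_t - X^{\chi_j \mu^n}_t|] \leq 2 \eta_j$. Fatou's lemma, first in $n$ and then in $j$, gives $X_t = X^\mu_t$.
\end{proof}

\subsection{Auxiliary results for \S\ref{SS:proof}}

\begin{lemma} \label{lem:ray}
If \eqref{eq:exponent} holds with $\gamma \in (0, K)$, there is $h > 0$ such that \eqref{eq:ray} holds for all large $s_0$ and all $\xi$ and $x$ as described there.
\end{lemma}

\begin{proof}
Let $\theta = s^{2 / \gamma} v$ and $\theta' = (s + h)^{2 / \gamma} v$. On $\cF_0$, the relative entropy of $\prob_\theta$ with respect to $\prob_{\theta'}$ equals
\[
\frac{1}{2} \big( (1 + h / s)^{2 / \gamma} - 1 \big)^2 \, \expec_\theta [\theta^* C_0 \theta].
\]
By \eqref{eq:exponent}, the expectation is $O (s^2)$. For a small fixed $h$, the entropy is therefore at most $1/2$ for all large $s$. By Pinsker's inequality, the two probabilities then differ by at most $1/2$ on each event in $\cF_0$. Hence the intervals attached to $\theta$ and $\theta'$ intersect. Each contains the corresponding median, so
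\[
|\med (\theta) - \med (\theta')| \leq x (\theta) + x (\theta').
\]
Since $\med (\theta) \leq 2 \expec_\theta [\xi]$ and $2 K / \gamma > 1$, the function $\med$ is $\nu$-integrable on $\{ s > 1 \}$. For almost every $(s, v)$, it thus tends to zero along $s, s + h, s + 2h, \ldots$. Sum the last display along this progression, and integrate over $v$ and $s \in (s_0, s_0 + h)$.
\end{proof}

The final lemma connects the future to the past. If a prior and the flat prior predict nearly the same future, then the ratio of their marginal likelihoods is nearly constant over data that are typical for a given large $\theta \in \Gamma$.

\begin{lemma} \label{lem:local}
Suppose that the covariance stabilises on $\Gamma$, and fix $T, N \in (0, \infty)$. There is a constant $A$ with the following property. For every finite prior $\mu$ and every $\theta^0 \in \Gamma$ with $r \dfn |\theta^0| \geq A$, there is a number $F \geq 0$ such that, with $U$ and $\Delta$ as in \eqref{eq:UDelta},
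\[
\prob_{\theta^0} \big[ \, |F - U| \leq A U (\Delta + r^{-N}) \, \big] \geq 9/10.
\]
\end{lemma}

\begin{proof}
Throughout, $r$ is large, and constants depend on neither $\theta^0$ nor $\mu$. With $I = I_{\theta^0}$, replace $\theta$, $R$, $C$ and $\qprob$ by
\[
I^{1/2} (\theta - \theta^0), \qquad I^{-1/2} (R - C \theta^0), \qquad I^{-1/2} C I^{-1/2}, \qquad \prob_{\theta^0}.
\]
This multiplies $U$ by a deterministic factor, which can be absorbed into $F$. It leaves $\Delta$ unchanged, since $\Delta$ is the $L^1$-distance on $\cF_T$ between $\prob^\mu [\, \cdot \,| \cF_0]$ and $\prob^\lambda [\, \cdot \,| \cF_0]$. We may thus work at the parameter $0$ with $I = \id$. The transformed matrix $J$ satisfies $c \, \id \leq J \leq \id / c$.

\smallskip

\emph{A nearly Gaussian estimator.} Fix an integer $n \geq 2 N / a$. Divide $(0, T]$ into $n$ intervals of length $l = T / n$, and let $D_j$ be the increment of $C$ over the $j$th one. Define
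\[
E_0 = \id, \qquad E_j = E_{j-1} \big( \id - (l J)^{-1} D_j \big).
\]
Let the predictable process $W$ equal $E_{j-1} (l J)^{-1}$ on the $j$th interval, so that $\int_0^T W \d C = \id - E_n$. Put $\Sigma \dfn \int_0^\cdot W (\d C) W^*$ and
\[
S \dfn \big\{ \norm{\id - (l J)^{-1} D_j} \leq r^{-a/2} \text{ for all } j \leq n \big\}.
\]
By \eqref{eq:future}, $\qprob [S^c] = O (r^{-p})$ for every $p$. On $S$, we have $\norm{E_n} \leq r^{-N}$, and $\trace (C_T - C_0) + \trace (\Sigma_T)$ is strictly below a constant $\sigma^2 \geq 1$. Let $\tau$ be the minimum of $T$ and the first time that $\trace (C - C_0) + \trace (\Sigma)$ reaches $\sigma^2$. Then $\tau = T$ on $S$, and $S \in \cF_\tau$.

Adjoin an independent standard Gaussian vector $\zeta$, and set
\[
G^\theta \dfn \int_0^\tau W \d M^\theta + (\sigma^2 \id - \Sigma_\tau)^{1/2} \zeta.
\]
For each $y \in \Real^K$, the process $\exp ( \mathrm{i} y^* \int_0^\cdot W \d M^\theta + y^* \Sigma y / 2)$, stopped at $\tau$, is a bounded $\prob_\theta$-martingale. Hence, under every $\prob_\theta$ and given $\cF_0$, the vector $G^\theta$ is centred Gaussian with covariance $\sigma^2 \id$. On $S$, define the statistic
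\[
\widetilde{\theta} \dfn (\id - E_n)^{-1} \Big( \int_0^T W \d R + (\sigma^2 \id - \Sigma_T)^{1/2} \zeta \Big).
\]
For every $\theta$ it equals $\theta + (\id - E_n)^{-1} G^\theta$. Consequently,
\begin{equation} \label{eq:instrument}
|\widetilde{\theta} - \theta - G^\theta| \leq 2 r^{-N} |G^\theta| \qquad \text{on } S.
\end{equation}

\smallskip

\emph{A test function.} Let $\eta = 1 / (6 \sigma^2)$ and
\[
\Omega_0 \dfn \{ \norm{C_0 - \id} \leq \eta, \ |R_0| \leq 10 \sqrt{K} \}.
\]
Stopping $R$ when $\trace (C)$ reaches $2K$ shows that $\qprob [|R_0| > 10 \sqrt{K}, \, \trace (C_0) < 2K] \leq 1/50$. With \eqref{eq:past}, this gives $\qprob [\Omega_0] \geq 19/20$.

Let $\psi$ be the centred Gaussian density with covariance $(1 + 2 \eta)^{-1} \id$, and set $F \dfn \int \psi \, \d \mu$. Let $q$ be the density of the posterior $\lambda_0$, and put $\Phi \dfn \psi / q$. Since $\mu_0 = q \mu / U$, we have
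\begin{equation} \label{eq:ratio}
\mu_0 (\Phi) = F / U, \qquad \lambda_0 (\Phi) = 1.
\end{equation}
On $\Omega_0$, the matrix $P = (1 + 2 \eta) \id - C_0$ lies between $\eta \, \id$ and $3 \eta \, \id$. There, $\Phi$ is a uniformly bounded multiple of a Gaussian density with covariance $P^{-1} \geq 2 \sigma^2 \id$. Let $\varphi$ be the same multiple of the Gaussian density with the same mean and covariance $P^{-1} - \sigma^2 \id$. Then $\varphi$ and its gradient are bounded by a constant, and
\[
\Phi (\theta) = \expec_\theta [\varphi (\theta + G^\theta) \,|\, \cF_0].
\]
By \eqref{eq:instrument}, on $\Omega_0$ and for every $\theta$,
\[
\big| \Phi (\theta) - \expec_\theta [\varphi (\widetilde{\theta}) \indicator{S} \,|\, \cF_0] \big| \leq c_2 \big( \prob_\theta [S^c \,|\, \cF_0] + r^{-N} \big).
\]
Integrate this against $\mu_0$ and against $\lambda_0$. The variables $\varphi (\widetilde{\theta}) \indicator{S}$ and $\indicator{S^c}$ are bounded, and depend only on $\cF_T$ and $\zeta$. Their conditional means under $\prob^\mu$ and $\prob^\lambda$ therefore differ by at most a constant times $\Delta$. In view of \eqref{eq:ratio},
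\begin{equation} \label{eq:local}
|F / U - 1| \leq c_3 \big( \Delta + \prob^\lambda [S^c \,|\, \cF_0] + r^{-N} \big) \qquad \text{on } \Omega_0.
\end{equation}

\smallskip

\emph{The probability of failure.} We have $S \in \cF_\tau$ and $\EQ [(L_\tau (\theta) / L_0 (\theta))^2 | \cF_0] \leq e^{\sigma^2 |\theta|^2}$. The Cauchy--Schwarz inequality gives, for every $y > 0$,
\[
\prob^\lambda [S^c \,|\, \cF_0] \leq \lambda_0 (|\theta| > y) + e^{\sigma^2 y^2 / 2} \, \qprob [S^c \,|\, \cF_0]^{1/2}.
\]
Take $y^2 = 8 N \log r$. On $\Omega_0$, the law $\lambda_0$ is Gaussian with bounded mean and covariance at most $2 \, \id$. The first term is therefore at most $r^{-N}$. Since $\qprob [S^c]$ decays faster than every power of $r$, Markov's inequality shows that the second term is at most $r^{-N}$ with $\qprob$-probability at least $19/20$. Inserting both bounds in \eqref{eq:local} completes the proof.
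\end{proof}

\begin{thebibliography}{99}

\bibitem[Ansel and Stricker(1993)]{AS1993}
Ansel, J.-P. and Stricker, C. (1993). D\'ecomposition de Kunita--Watanabe. In \emph{S\'eminaire de Probabilit\'es XXVII}, pages 30--32. Springer.

\bibitem[Bell and Cover(1980)]{BC1980}
Bell, R.~M. and Cover, T.~M. (1980). Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5:161--166.

\bibitem[Brown(1971)]{Brown1971}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42:855--903.

\bibitem[Brown et~al.(2008)]{BGX2008}
Brown, L.~D., George, E.~I., and Xu, X. (2008). Admissible predictive density estimation. \emph{Annals of Statistics}, 36:1156--1170.

\bibitem[Cover(1991)]{Cover1991}
Cover, T.~M. (1991). Universal portfolios. \emph{Mathematical Finance}, 1:1--29.

\bibitem[Delbaen and Schachermayer(1994)]{DS1994}
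Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. \emph{Mathematische Annalen}, 300:463--520.

\bibitem[Deshpande et~al.(2018)]{DMST2018}
Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

\bibitem[Eaton(1992)]{Eaton1992}
Eaton, M.~L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Annals of Statistics}, 20:1147--1179.

\bibitem[Eaton(2004)]{Eaton2004}
Eaton, M.~L. (2004). Evaluating improper priors and the recurrence of symmetric Markov chains: an overview. \emph{IMS Lecture Notes--Monograph Series}, 45:5--20.

\bibitem[Farrell(1968)]{Farrell1968}
Farrell, R.~H. (1968). On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. \emph{Annals of Mathematical Statistics}, 39:23--28.

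\bibitem[George et~al.(2006)]{GLX2006}
George, E.~I., Liang, F., and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Annals of Statistics}, 34:78--91.

\bibitem[Gross(1975)]{Gross1975}
Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083.

\bibitem[Heston(1993)]{Heston1993}
Heston, S.~L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Review of Financial Studies}, 6:327--343.

\bibitem[Johnstone(1984)]{Johnstone1984}
Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. \emph{Annals of Statistics}, 12:1173--1198.

\bibitem[Jorion(1986)]{Jorion1986}
Jorion, P. (1986). Bayes--Stein estimation for portfolio analysis. \emph{Journal of Financial and Quantitative Analysis}, 21:279--292.

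\bibitem[Kan and Zhou(2007)]{KZ2007}
Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis}, 42:621--656.

\bibitem[Karatzas and Kardaras(2007)]{KK2007}
Karatzas, I. and Kardaras, C. (2007). The num\'eraire portfolio in semimartingale financial models. \emph{Finance and Stochastics}, 11:447--493.

\bibitem[Kardaras(2010)]{Kardaras2010}
Kardaras, C. (2010). Num\'eraire-invariant preferences in financial modeling. \emph{Annals of Applied Probability}, 20:1697--1728.

\bibitem[Kardaras et~al.(2022)]{KKR2022}
Kardaras, C., Koo, H.~K., and Ruf, J. (2022). Estimation of growth in fund models. arXiv:2208.02573.

\bibitem[Komaki(2001)]{Komaki2001}
Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika}, 88:859--864.

\bibitem[Komaki(2006)]{Komaki2006}
Komaki, F. (2006). Shrinkage priors for Bayesian prediction. \emph{Annals of Statistics}, 34:808--819.

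\bibitem[Kramkov and Schachermayer(1999)]{KS1999}
Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Annals of Applied Probability}, 9:904--950.

\bibitem[Li and Komaki(2026)]{LK2026}
Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

\bibitem[Lyons(1983)]{Lyons1983}
Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. \emph{Annals of Probability}, 11:393--402.

\bibitem[Pchelintsev(2011)]{Pchelintsev2011}
Pchelintsev, E. (2011). On improved estimation in a conditionally Gaussian regression. arXiv:1105.5036.

\bibitem[Stambaugh(1999)]{Stambaugh1999}
Stambaugh, R.~F. (1999). Predictive regressions. \emph{Journal of Financial Economics}, 54:375--421.

\bibitem[Stein(1955)]{Stein1955}
Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Annals of Mathematical Statistics}, 26:518--522.

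\bibitem[Stein(1956)]{Stein1956}
Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 197--206.

\bibitem[Takanashi and McAlinn(2026)]{TM2026}
Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models. arXiv:2605.27253.

\bibitem[Ville(1939)]{Ville1939}
Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\end{thebibliography}

\end{document}
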